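# Clustering with Error Control and No Separation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogt and Schmid (2017) estimate clusters and their number with asymptotic error probability $\alpha$. They require more than eight noise moments and squared distances between the class centres of the order of the dimension. In the same model, we construct a procedure which splits a true class with probability at most $\alpha$ in every finite sample, whatever the centres and the noise law. Under conditions on the class sizes, and for noise with a positive density and finite Fisher information, it is asymptotically the finest clustering with this guarantee. Its clusters are the connected components of a graph that joins two classes when their Chernoff information, weighted by their sizes, is below a sharp threshold of logarithmic order. These clusters need not be convex. Neither the noise law nor the number of classes is known, and no moments are required.

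**Key words:** Cluster analysis; familywise error; Chernoff information; exact recovery; isoperimetry.

**AMS subject classifications:** 62H30; 62G20; 62J15.

## 1 Introduction

Cluster analysis is used to sort genes by their expression profiles, locations by their climate and customers by their behaviour. Reporting two subjects in different clusters amounts to a finding that they differ. One would like to bound the probability that such a finding is false.

Vogt and Schmid (2017) obtained a bound of this kind for $n$ subjects with $p$ features each, drawn from a partition $\mathcal G_0$ into $K_0$ classes. By their Theorem 4.2, their estimator exceeds $K_0$ with probability $\alpha+o(1)$, falls below $K_0$ with probability $o(1)$, and returns a wrong partition with probability $\alpha+o(1)$. They assume that the noise has $\theta>8$ moments, that $n$ grows more slowly than $p^{\theta/4-1}$, and that all squared distances between centres are of order $p$. The error bound thus rests on a separation which the analyst does not know to hold.

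Later work falls into two groups. The *first* concerns valid inference. Nguyen et al. (2021) give confidence bounds for the order of a parametric mixture. Gao et al. (2024) test the difference between two estimated clusters under normal noise. Wu et al. (2025) control the overestimation of $K_0$ in randomized hierarchical clustering. Gassiat and Naulet (2026) find minimax error rates for the order of a Gaussian mixture. These results concern the number or the means of the clusters rather than the placement of every subject.

The *second* group concerns the separation needed to place every subject correctly. For normal noise, sharp thresholds are due to Ndaoud (2022) and X. Chen and Yang (2021). J. Chen and Yang (2026) allow class sizes that differ by a factor of order $\log n$. Dreveton et al. (2024) give a general lower bound in terms of Chernoff information and attain it in specified parametric families. These results take $K_0$ as given, and their exact recovery statements require all classes to be separated.

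The main contribution of this paper is an estimator $\widehat{\mathcal G}$ that is valid without separation and attains the sharp threshold for an unknown noise law. Write $\mathcal A\preceq\mathcal B$ if the partition $\mathcal A$ refines $\mathcal B$. For all sample sizes, centres and noise laws,

$$\mathbb P(\mathcal G_0\preceq\widehat{\mathcal G})\ge 1-\alpha. \tag{1.1}$$

This is strong control of the familywise error over all pairs of subjects. In Section 2, we define a signal strength $S_{kl}$ for each pair of classes, and we let $\mathcal G(u)$ be the partition obtained by merging classes whenever $S_{kl}\le u$. For regular noise, under the conditions of Section 4, we show for every $\epsilon\in(0,1)$ that

$$\mathbb P\big(\mathcal G(1-\epsilon)\preceq\widehat{\mathcal G}\preceq\mathcal G(1+\epsilon)\big)\ge1-\alpha-o(1). \tag{1.2}$$

The left relation in (1.2) is forced on every procedure that satisfies (1.1), even one that knows the noise law and the centres. If all $S_{kl}$ exceed $1+\epsilon$, we obtain the three error bounds of Vogt and Schmid. For this, squared distances of order $\log n$ suffice under every noise law, and the class sizes may differ by powers of $n$. If some classes overlap, (1.2) gives error control for clusters formed by chains of classes. This is a case of the problem of non-convex clusters posed in Section 6 of their paper.

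Our strategy has three steps.

1. Replace each data vector by a bounded code that retains almost all of its Chernoff information.
2. Use one part of the sample to choose a small family of convex cells in the code space.
3. Link the other subjects through the cells they occupy, at a radius given by an isoperimetric inequality.

Several ingredients come from earlier work. Xu et al. (2020) use discretization to reach an optimal exponent with unknown densities in block models. Achlioptas and McSherry (2005) combine sample splitting, projection and linkage. Lists of candidate means are studied by Charikar et al. (2017). Our isoperimetric lemma iterates a variance inequality as in Gromov and Milman (1983). The lower bound uses Chernoff's tilting and a label swap as in Abbe et al. (2016).

The result has limits. Like Vogt and Schmid, we assume for (1.2) that the classes are larger than $p$. The Gaussian results above also cover larger $p$, and some allow larger $K_0$. Our procedure runs in polynomial time for moderately balanced classes and in the whole setting of Vogt and Schmid. In the remaining cases it uses an exhaustive search.

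## 2 Model

Let $\mathcal G_0=\{G_1,\dots,G_{K_0}\}$ be a partition of $\{1,\dots,n\}$, with $n_k=|G_k|$ and $n_{\min}=\min_k n_k$. For $n\ge3$ and $p\ge2$, we observe

$$Y_{ij}=m_{j,k}+\beta_i+\varepsilon_{ij}\qquad(i\in G_k,\ 1\le j\le p). \tag{2.1}$$

The centres $m_k=(m_{1,k},\dots,m_{p,k})$ are distinct and normalized by $\sum_jm_{j,k}=0$. The intercepts $\beta_i$ are arbitrary random variables. The errors are i.i.d. with an unknown law $F$.

**Details on the noise.** Call a law *regular* if it has a positive, absolutely continuous density $f$ with finite Fisher information $\mathcal I=\int (f')^2/f$. The normal, Laplace and Cauchy laws are regular. So is $F_s=F*N(0,s^2)$, for every $F$ and every $s>0$.

For the analysis, fix $s\in\{0,1,1/2,1/3,\dots\}$ such that $F_s$ is regular, and let $f$ and $\mathcal I$ refer to $F_s$. The choice $s=0$ is available when $F$ itself is regular, and it gives the sharp results. The procedure does not depend on $s$.

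**Details on the signal strength.** For $0<t<1$, put

$$\psi_t(h)=-\log\int f(y)^tf(y-h)^{1-t}\,dy,\qquad b_t(k,l)=t\log n_k+(1-t)\log n_l .$$

For classes with more than one member, define

$$S_{kl}=\sup_{0<t<1}\frac{\sum_{j=1}^p\psi_t(m_{j,l}-m_{j,k})}{b_t(k,l)}. \tag{2.2}$$

This is symmetric in $k$ and $l$. Join $k$ and $l$ by an edge if $S_{kl}\le u$. The blocks of $\mathcal G(u)$ are the unions of the classes in the connected components of this graph.

## 3 Estimation Method

### 3.1 The general method

Put the subjects in random order and replace their data by the codes $x_1,\dots,x_n$ of Section 3.2. Assign each subject independently and uniformly to one of three folds $I_1,I_2,I_3$. For $h=1,2,3$, carry out the following round.

1. Using only the codes in $I_h$, choose finitely many non-empty closed convex sets $\mathcal C_1,\dots,\mathcal C_\nu$, called *cells*.
2. If some code outside $I_h$ lies in no cell, link all subjects outside $I_h$.
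3. Otherwise, link two subjects outside $I_h$ if their codes lie in cells whose Euclidean distance is at most
$$q(\alpha)=10\Big\lceil\tfrac12\log\big(12\nu^3/\alpha\big)\Big\rceil. \tag{3.1}$$

The estimator $\widehat{\mathcal G}$ consists of the connected components formed by the links of all three rounds. Their number is $\widehat K_0$.

### 3.2 Construction of the codes

For an integer $r\ge1$, the points of $2^{-r}\mathbb Z\cap[-r,r]$ cut the line into $r2^{r+1}+2$ intervals, which we take to be open on the left. Let $\kappa_r(y)$ be the interval that contains $y$, and put

$$A_r=(r2^{r+1}+2)^{(r+1)4^r}.$$

Choose the largest $r$ with $A_r\le\log\log n$ and $2^r\le p$, or $r=1$ if there is none. Write $A=A_r$ and $B=2^r$.

Permute the features uniformly at random. Cut them into $L=\lfloor p/B\rfloor$ consecutive blocks of length $B$ and discard the rest. Generate independent standard normal variables $Z_{ij}$. The *symbol* of subject $i$ in block $b$ is the array

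$$X_{ib}=\Big(\kappa_r\big(Y_{ij}-Y_{ij'}+s'(Z_{ij}-Z_{ij'})\big)\Big)_{j,j',s'},$$

where $j,j'$ run through the block and $s'\in\{0,1,1/2,\dots,1/r\}$. It belongs to an alphabet of size $A$ and does not involve $\beta_i$. The *code* is $x_i=(x_{i1},\dots,x_{iL})\in\mathbb R^{LA}$, where

$$x_{ib}(y)=(1-A^{-1})\mathbf 1(X_{ib}=y)+A^{-2}.$$

Let $\mathcal P$ be the convex set of $L$-tuples of probability vectors with all entries at least $A^{-2}$. All codes lie in $\mathcal P$. Given the permutation of the features, the $x_{ib}$ are independent, and the codes within a class are identically distributed. We denote their conditional mean in class $k$ by $P_k\in\mathcal P$.

### 3.3 Construction of the cells

Put $N_0=\lfloor(\log n)^{1/4}\rfloor$ and $R=(\log n)^{2/5}$. From the fold $I_h$, we compute a list $Q_1,\dots,Q_N\in\mathcal P$. For (1.2), we need it to satisfy

$$\mathbb P\Big(N\le2N_0\ \text{ and }\ \max_k\min_a\|Q_a-P_k\|\le R\Big)\to1. \tag{3.2}$$

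Superfluous members are allowed.

Take logarithms entrywise. Let $\Pi x$ be the orthogonal projection of $x$ on the span of $\log Q_1,\dots,\log Q_N$, written in orthonormal coordinates. Consider the closed unit lattice cubes that contain a point within sup-distance $2\sqrt{\log n}$ of some $\Pi Q_a$. The cells are their preimages under $\Pi$. Hence

$$\nu\le N\big(4\sqrt{\log n}+2\big)^N. \tag{3.3}$$

### 3.4 Two algorithms for the list

Let $\bar x_T$ be the mean of the codes in a set $T$. Put $\zeta=(\log n)^{2/3}$ and $\mathrm{KL}(P\|Q)=\sum_{b,y}P_b(y)\log\{P_b(y)/Q_b(y)\}$.

**The general algorithm.** Call $T\subseteq I_h$ a *candidate* if $|T|\ge(p\log n)/4$ and the matrix with rows $x_i-\bar x_T$, $i\in T$, has operator norm at most $6\sqrt{|T|}$. A candidate $T'$ *shadows* a candidate $T$ if

$$\log\frac{|T'|}{|T|}\ge3\zeta\qquad\text{and}\qquad \mathrm{KL}(\bar x_T\|\bar x_{T'})\le\log\frac{|T'|}{|T|}+\zeta .$$

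Informally, $T$ could then be part of the tail of $T'$. Go through the candidates in order of decreasing size, and call a candidate a *peak* if no peak shadows it. The list is a maximal set of peak means with pairwise distances greater than $R/2$.

**The fast algorithm.** This takes the union of two lists.

For the first list, form the best rank-$N_0$ approximation of the matrix of codes in $I_h$. Find $N_0$ centres whose $k$-means cost for its rows is within an absolute constant factor of the optimum. This is possible in polynomial time (Ahmadian et al., 2017). Project the centres on $\mathcal P$.

The second list uses a dissimilarity similar to that of Bunea et al. (2020). Join $i,i'\in I_h$ if

$$\max_{a,a'\in I_h\setminus\{i,i'\}}\langle x_i-x_{i'},x_a-x_{a'}\rangle\le6\sqrt{p\log n}, \tag{3.4}$$

and take the means of the $N_0$ largest connected components, or of all of them if there are fewer.

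If either algorithm is undefined or returns no point, use an arbitrary point of $\mathcal P$ as the list. With the fast algorithm, $\nu=n^{o(1)}$ and the whole procedure takes polynomial time.

## 4 Asymptotics

### 4.1 Assumptions

Limits are taken as $n\to\infty$. The dimension, the centres and the classes may depend on $n$.

- **(C1)** The law $F$ and the number $s$ of Section 2 are fixed.
- **(C2)** $|m_{j,k}|\le C_0$ for a constant $C_0$.
- **(C3)** $K_0\le(\log n)^{1/4}$, $K_0^2\log n=o(p)$, and $n_{\min}\ge\max\{n^\delta,p\log n\}$ for a constant $\delta\in(0,1)$.
- **(C4)** There is a constant $\epsilon_0\in(0,1)$ such that $S_{kl}\le1+\epsilon_0$ implies $|\log(n_k/n_l)|\le\zeta$.

Condition (C1) involves no moments, and (C2) puts no lower bound on the distances between centres. For fixed $K_0$, (C3) allows $n=e^{o(p)}$. Condition (C4) is used only for the general algorithm. It prevents a class from being hidden in a vastly larger one, and it is void if all pairs have $S_{kl}>1+\epsilon_0$.

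### 4.2 Main results

The first result needs none of these conditions.

**Theorem 4.1.** *In model (2.1), for every $\alpha\in(0,1)$ and every rule for choosing the cells,*

$$\mathbb P(\mathcal G_0\preceq\widehat{\mathcal G})\ge1-\alpha .$$

*In particular, $\mathbb P(\widehat K_0>K_0)\le\alpha$.*

The next result identifies the classes that no procedure can separate without error.

**Theorem 4.2.** *Assume (C1)–(C3) with $s=0$, and fix $\epsilon\in(0,1)$. Let $\beta_i=0$, and allocate the subjects uniformly at random to classes of sizes $n_1,\dots,n_{K_0}$. Let $\widetilde{\mathcal G}$ be any estimator, possibly randomized and possibly depending on $F$, the centres and the class sizes. Then*

$$\mathbb P\big(\mathcal G_0\preceq\widetilde{\mathcal G}\ \text{ and }\ \mathcal G(1-\epsilon)\not\preceq\widetilde{\mathcal G}\big)\to0 .$$

*In particular, $\mathbb P(\widetilde{\mathcal G}=\mathcal G_0)\to0$ if $\min_{k\ne l}S_{kl}\le1-\epsilon$.*

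Our central result states that $\widehat{\mathcal G}$ reaches this limit.

**Theorem 4.3.** *Assume (C1)–(C3), and use the cells of Section 3.3 with lists that satisfy (3.2). Let $\alpha$ be fixed, or more generally let $\log(1/\alpha)=O((\log n)^{1/3})$. Fix $\epsilon\in(0,1)$.*

*(a) $\mathbb P\big(\widehat{\mathcal G}\preceq\mathcal G(1+\epsilon)\big)\to1$.*

*(b) If $s=0$, then (1.2) holds.*

*(c) If $S_{kl}>1+\epsilon$ for all $k\ne l$, then*

$$\mathbb P(\widehat K_0>K_0)\le\alpha,\qquad\mathbb P(\widehat K_0<K_0)=o(1),\qquad\mathbb P(\widehat{\mathcal G}\ne\mathcal G_0)\le\alpha+o(1).$$

It remains to verify (3.2).

**Theorem 4.4.** *Assume (C1)–(C3).*

*(a) Under (C4), the general algorithm satisfies (3.2).*

*(b) The fast algorithm satisfies (3.2) if $n/n_{\min}\le\sqrt{\log n}$, and also if $\min_{k\ne l}\|m_k-m_l\|^2\ge\sqrt p\,\log n$.*

The proofs are given in the Supplement. The optimality in Theorem 4.2 concerns the partition. The number $K_0$ alone may be estimable at smaller separations.

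## 5 Applications

### 5.1 The setting of Vogt and Schmid

Let $F$ be arbitrary and take $s=1$. Lemma S.3(i) with $t=1/2$ gives $S_{kl}\ge c\|m_k-m_l\|^2/\log n$, where $c>0$ depends only on $F$ and $C_0$. Hence (C4) and the hypothesis of Theorem 4.3(c) hold as soon as

$$\min_{k\ne l}\|m_k-m_l\|^2\ge(2/c)\log n .$$

The assumptions of Vogt and Schmid imply (C1)–(C3), $\log n=O(\log p)$ and $\|m_k-m_l\|^2\ge\delta_0p$ for a constant $\delta_0>0$. In their setting, the required squared separation therefore drops from order $p$ to order $\log p$. Under their own separation, the fast algorithm applies. Our error probabilities are bounded by $\alpha$ rather than asymptotically equal to it, and $\alpha$ may tend to zero.

### 5.2 Explicit thresholds

For $F=N(0,\sigma^2)$ and $s=0$, we have $\psi_t(h)=t(1-t)h^2/(2\sigma^2)$. Maximizing in (2.2) gives

$$S_{kl}=\frac{\|m_k-m_l\|^2}{\sigma^2\big(\sqrt{2\log n_k}+\sqrt{2\log n_l}\big)^2}. \tag{5.1}$$

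For two classes of order $n$, the critical squared distance is the known value $8\sigma^2\log n$. For classes of orders $n$ and $n^{1/4}$, it is $4.5\,\sigma^2\log n$.

For any regular $F$, if $\max_j|m_{j,k}-m_{j,l}|\to0$, then Lemma S.3(i)–(ii) gives (5.1) up to a factor $1+o(1)$, with $1/\mathcal I$ in place of $\sigma^2$. For Laplace noise, $1/\mathcal I$ is half the variance. For standard Cauchy noise, it equals $2$.

### 5.3 A non-convex cluster

Take normal noise and 25 classes of equal size, with $n$ and $p$ as in (C3). Choose a plane spanned by two orthonormal vectors whose entries are $O(p^{-1/2})$ and sum to zero. Put one centre at the origin and space the others evenly on the circle of radius $2\sigma\sqrt{8\log n}$.

By (5.1), $S_{kl}\to16\sin^2(\pi/24)<1$ for neighbours on the circle, and $S_{kl}\to4$ between the circle and the origin. With probability at least $1-\alpha-o(1)$, the fast procedure thus returns exactly two clusters: the ring and the class inside it. The two have the same mean signal.

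## 6 Extensions

The proof of Theorem 4.1 uses only that the $x_{ib}$ are independent and that codes within a class have the same law. The theorem therefore remains true if the law of $\varepsilon_{ij}$ depends on the feature and on the class.

Several questions remain. We do not know how far (C4) can be weakened, or whether the threshold can be reached in polynomial time for polynomially unbalanced classes. Dependent features are not covered. Finally, the resolution $r$ grows extremely slowly and the radius (3.1) is conservative. We make no claim about power at practical sample sizes.

# Supplement

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. Probabilities involving the codes are conditional on the permutation of the features, unless stated otherwise. Under (C3), $r\to\infty$ and $2^{B^2}\le A\le\log\log n$ for large $n$.

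## Auxiliary results

**Lemma S.1.**

*(i) For fixed $w$ and $y>0$, $\mathbb P(|\langle w,x_i-\mathbb Ex_i\rangle|>y\|w\|)\le2e^{-y^2}$.*

*(ii) For a fixed set $T$, let $E_T$ be the matrix with rows $x_i-\mathbb Ex_i$, $i\in T$. Its operator norm is at most $4\sqrt{|T|+LA}$ with probability at least $1-e^{-|T|}$.*

**Proof.** Two probability vectors are at distance at most $\sqrt2$. For unit vectors $u,w$, the variable $u^\top E_Tw$ is thus a sum of independent centred terms with ranges at most $\sqrt2|u_i|\|w_b\|$. Hoeffding's inequality gives $\mathbb P(u^\top E_Tw>y)\le e^{-y^2}$, which implies (i).

The operator norm is at most twice the maximum of $u^\top E_Tw$ over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^{|T|+LA}$ pairs. Taking $y^2=4(|T|+LA)$ proves (ii). ∎

**Lemma S.2.** *Let $\mathcal C$ be a non-empty closed convex set, $g\ge1$ an integer and $H(z)=\mathbb P(\operatorname{dist}(x_i,\mathcal C)\le z)$. If $H(5g)\le1/2$, then $H(5g)\ge e^{2g}H(0)/2$.*

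**Proof.** We may assume $H(0)>0$. Let $U=\operatorname{dist}(x_i,\mathcal C)$, and let $U_b$ be its value after $x_{ib}$ is replaced by an independent copy. The distance function is convex and has a subgradient $v$ at $x_i$ with $\|v\|\le1$. Hence $U-U_b\le\sqrt2\|v_b\|$. It follows that $U-U_b\le\sqrt2$ and $\sum_b(U-U_b)_+^2\le2$.

Fix $z\in\{0,5,\dots,5g-5\}$. Put $w=5-\sqrt2$ and $\phi(y)=\min\{1,(y-z)_+/w\}$. Let $a_1,a_2,a_3$ be the probabilities of $U\le z$, of $z<U\le z+5$ and of $U>z+5$.

If $\phi(U)>\phi(U_b)$, then $U>z$ and $U_b<z+w$, so $z<U<z+5$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) is the middle step in

$$a_1a_3\le\operatorname{Var}\phi(U)\le\sum_b\mathbb E\big(\phi(U)-\phi(U_b)\big)_+^2\le2a_2/w^2 .$$

Between $z$ and $z+5$, the odds $H/(1-H)$ are therefore multiplied by

$$\frac{(a_1+a_2)(a_2+a_3)}{a_1a_3}=1+\frac{a_2}{a_1a_3}\ge1+\frac{w^2}2>e^2 .$$

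After $g$ steps, we obtain $2H(5g)\ge H(5g)/(1-H(5g))\ge e^{2g}H(0)$. ∎

For $P,Q\in\mathcal P$, put

$$D_t(P,Q)=-\sum_b\log\sum_yP_b(y)^tQ_b(y)^{1-t}.$$

We also use the function $\varphi_t(u,v)=tu+(1-t)v-u^tv^{1-t}\ge0$. Its sum over the entries of two probability vectors is one minus their affinity $\sum u^tv^{1-t}$. For $u,v>0$,

$$\varphi_t(u,v)=t(1-t)u^t\int_u^v(v-y)y^{-1-t}\,dy=\omega_t(v/u)\big(\sqrt u-\sqrt v\big)^2. \tag{S.1}$$

The first identity is Taylor's formula. The second defines $\omega_t$, which extends to a positive continuous function on $[0,\infty]$ with $\omega_t(1)=2t(1-t)$. In particular, there is $c_t>0$ with $\varphi_t(u,v)\ge c_t(u-v)^2$ on $[0,1]^2$.

**Lemma S.3.**

*(i) For fixed $t$, the function $\psi_t$ is continuous and $\psi_t(h)/h^2\to t(1-t)\mathcal I/2$ as $h\to0$. Moreover, $ch^2\le\psi_t(h)\le Ch^2$ for $|h|\le2C_0$.*

*(ii) Under (C3), for each $\eta>0$ there is a finite set $\mathcal T\subset(0,1)$, depending only on $\eta$ and $\delta$, such that the maximum of the ratio in (2.2) over $\mathcal T$ is at least $(1-\eta)S_{kl}$.*

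*(iii) For $P,Q\in\mathcal P$ and $\Delta=\|P-Q\|$,*

$$c_t\Delta^2\le D_t(P,Q)\le(1-t)\mathrm{KL}(P\|Q),\qquad\tfrac12\Delta^2\le\mathrm{KL}(P\|Q)\le A^2\Delta^2,$$

*and $\|\log P-\log Q\|\le A^2\Delta$. If $P',Q'\in\mathcal P$ lie within distance $z$ of $P,Q$, respectively, then*

$$|\mathrm{KL}(P'\|Q')-\mathrm{KL}(P\|Q)|\le2A^2z(\Delta+2z). \tag{S.2}$$

**Proof.** (i) Write $f_h=f(\cdot-h)$. Continuity follows from that of translations in $L^1$. Since $\sqrt f$ has a derivative in $L^2$, we have $h^{-2}(\sqrt f-\sqrt{f_h})^2\to(f')^2/(4f)$ in $L^1$. The limit now follows from $1-e^{-\psi_t(h)}=\int\varphi_t(f,f_h)$, from (S.1) and from the boundedness of $\omega_t$. The two-sided bound follows by compactness, since $0<\psi_t(h)<\infty$ for $h\ne0$.

(ii) Let $\mathcal T$ meet every open subinterval of $(0,1)$ of length $\gamma$. For each $t$, it contains a point $t'=(1-\gamma)t+\gamma t''$ with $t''\in(0,1)$. As a function of $t$, $\psi_t(h)$ is non-negative and concave. Thus $\psi_{t'}\ge(1-\gamma)\psi_t$. Since $\delta\log n\le b_t\le\log n$, we also have $b_{t'}\le(1+\gamma/\delta)b_t$. Take $\gamma$ small.

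(iii) The bounds on $D_t$ follow from $-\log u\ge1-u$ and Jensen's inequality. Those on KL follow from Pinsker's inequality and the $\chi^2$ bound in each block. The logarithm is $A^2$-Lipschitz on $[A^{-2},1]$. Finally, KL is a sum of terms $u\log(u/v)-u+v$, whose two partial derivatives are at most $A^2|u-v|$ in absolute value. Integration along a segment gives (S.2). ∎

## Proof of Theorem 4.1

Any two subjects are both outside at least one fold. It therefore suffices to show that, with probability at least $1-\alpha/3$, round $h$ connects $G_k\setminus I_h$ for every $k$.

Condition on the folds and on everything used to choose the cells. Let $\mathcal C_0$ be the complement of the union of the cells. For $0\le a\le\nu$, let $\pi_i(a)=\mathbb P(x_i\in\mathcal C_a)$, and call $\mathcal C_a$ *occupied* if it contains a code from outside $I_h$. Put $\lambda=3\nu^2/\alpha$.

Consider the event $\mathcal E$ that, for all $i\notin I_h$, $a\ge1$ and $a'\ge0$,

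$$x_i\in\mathcal C_a\ \text{ and }\ \pi_i(a')\ge\lambda\pi_i(a)\quad\Longrightarrow\quad\mathcal C_{a'}\text{ is occupied}. \tag{S.3}$$

Fix $a\ne a'$ and let $J=\{i\notin I_h:\pi_i(a')\ge\lambda\pi_i(a)\}$. The probability that (S.3) fails for this pair is at most

$$\sum_{i\in J}\pi_i(a)\prod_{i'\in J\setminus\{i\}}\big(1-\pi_{i'}(a')\big)\le\frac1\lambda\sum_{i\in J}\pi_i(a')\prod_{i'\in J\setminus\{i\}}\big(1-\pi_{i'}(a')\big)\le\frac1\lambda .$$

Here the second sum is the probability that exactly one code from $J$ falls in $\mathcal C_{a'}$. There are $\nu^2$ pairs, so $\mathbb P(\mathcal E)\ge1-\alpha/3$.

Work on $\mathcal E$. If $\mathcal C_0$ is occupied, all subjects in the round are linked. Assume therefore that it is not. Put $g=q(\alpha)/10$, and let $\mathcal C_a^+$ be the set of points within distance $5g$ of $\mathcal C_a$.

Fix a class $k$ and write $\pi$ for the common value of $\pi_i$ on $G_k\setminus I_h$. Call a cell $\mathcal C_a$ a *root* if $\mathcal C_a^+$ has probability greater than $1/2$ under the law of this class. If a cell $\mathcal C_a$ is not a root, Lemma S.2 shows that $\mathcal C_a^+$ has probability at least $e^{2g}\pi(a)/2$. Hence one of the sets $\mathcal C_{a'}$, $0\le a'\le\nu$, meets $\mathcal C_a^+$ and satisfies

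$$\pi(a')\ge\frac{e^{2g}}{2(\nu+1)}\pi(a)\ge\lambda\pi(a),$$

where we used (3.1). Choose one such set as the *successor* of $\mathcal C_a$.

Let $i\in G_k\setminus I_h$ and $x_i\in\mathcal C_a$. Almost surely $\pi(a)>0$. Follow the successors, starting from $\mathcal C_a$. Each has probability at least $\lambda\pi(a)$ and is thus occupied by (S.3). In particular, none is $\mathcal C_0$. The probabilities grow geometrically, so the chain ends at a root. Consecutive cells are at distance at most $5g$, so $i$ is connected to an occupant of this root.

The enlargements of two roots of class $k$ intersect, since both have probability greater than $1/2$. The roots are therefore at distance at most $10g=q(\alpha)$, and their occupants are linked. Hence $G_k\setminus I_h$ lies in one connected component. ∎

## Proof of Theorem 4.2

Fix a pair with $S_{kl}\le1-\epsilon$ and put $d=m_l-m_k$. Let $p_k,p_l$ be the densities of a data vector in the two classes. Write $u=n_kp_k$, $v=n_lp_l$ and $\Omega=\int\min(u,v)$. We first show that, for large $n$ and uniformly over such pairs,

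$$\Omega\ge n^{\epsilon\delta/3}. \tag{S.4}$$

The function

$$\Gamma(t)=-\log\int u^tv^{1-t}=\sum_j\psi_t(d_j)-b_t(k,l)$$

is smooth and concave on $(0,1)$, with values in $[-\log n,-\epsilon\delta\log n]$. Put $\eta=\epsilon\delta/4$ and let $t$ maximize $\Gamma$ on $[\eta,1-\eta]$. Let $\mathbb E_t$ refer to the product density proportional to $u^tv^{1-t}$, and put $W=\log(u/v)$. Then $\mathbb E_tW=-\Gamma'(t)$.

The function $z\mapsto te^{(1-t)z}+(1-t)e^{-tz}-1$ and its derivative vanish at zero, and its second derivative is at least $\eta^3$. Therefore $y_1^ty_2^{1-t}\log^2(y_1/y_2)\le C\varphi_t(y_1,y_2)$. Concavity in $t$ also gives $\psi_t(d_j)\le2\psi_{1/2}(d_j)\le C$. It follows that

$$\operatorname{Var}_tW\le C\sum_j\big(e^{\psi_t(d_j)}-1\big)\le C\sum_j\psi_t(d_j)\le C\log n .$$

We have $\min(u,v)=u^tv^{1-t}e^{-\chi(W)}$, where $\chi(z)=\max\{tz,-(1-t)z\}$ is 1-Lipschitz. By Jensen's inequality,

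$$\log\Omega\ge-\Gamma(t)-\chi(\mathbb E_tW)-C\sqrt{\log n}.$$

If $t$ is an interior point, then $\mathbb E_tW=0$. If $t=\eta$, concavity gives

$$0\le-\Gamma'(\eta)\le\frac{\Gamma(\eta)-\Gamma(1-\eta)}{1-2\eta}\le2\log n,$$

so $\chi(\mathbb E_tW)\le2\eta\log n$. The case $t=1-\eta$ is symmetric. This proves (S.4).

Next let $\Lambda=p_l/p_k$, and write $\mathbb P_k,\mathbb P_l$ for the two laws. Put $z=\inf\{y:n_l\mathbb P_l(\Lambda\le y)\ge\Omega/2\}$. Then

$$n_l\mathbb P_l(\Lambda<z)\le\Omega/2\le n_l\mathbb P_l(\Lambda\le z).$$

Since $\Omega\le n_k\mathbb P_k(\Lambda\ge z)+n_l\mathbb P_l(\Lambda<z)$, we also have $n_k\mathbb P_k(\Lambda\ge z)\ge\Omega/2$. Let $\mathcal E$ be the event that at least $\Omega/4$ members of $G_k$ have $\Lambda\ge z$ and at least one member of $G_l$ has $\Lambda\le z$. The binomial Chernoff bound gives $\mathbb P(\mathcal E)\ge1-2e^{-\Omega/16}$.

Reveal all classes other than $G_k$ and $G_l$. Then $G_k$ is a uniformly distributed subset of size $n_k$ of the known set $G_k\cup G_l$. On $\mathcal E$, there are at least $\Omega/4$ exchanges of two subjects that do not decrease the likelihood. The posterior probability of the true $G_k$ is then at most $4/\Omega$. Conditioning on the data and the revealed classes shows that any guess $\widetilde G$ satisfies $\mathbb P(\widetilde G=G_k,\mathcal E)\le4/\Omega$.

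Suppose that $\mathcal G_0\preceq\widetilde{\mathcal G}$ and that $\widetilde{\mathcal G}$ separates the two classes. Its restriction to $G_k\cup G_l$ is then $\{G_k,G_l\}$, which provides two guesses, one of them correct. This event thus has probability at most $8/\Omega+2e^{-\Omega/16}$. By (S.4) and (C3), the sum over at most $K_0^2$ pairs tends to zero. ∎

## Proof of Theorem 4.3

The proof rests on the fact that the codes retain the Chernoff information. Call a pair $k\ne l$ *strong* if $S_{kl}>1+\epsilon$.

**Lemma S.4.** *Assume (C1)–(C3). There are a finite set $\mathcal T\subset(0,1)$ and a constant $c>0$ with the following property. With probability tending to one over the permutation of the features, each strong pair has a $t\in\mathcal T$ with*

$$D_t(P_k,P_l)\ge\max\big\{(1+\epsilon/2)\,b_t(k,l),\ c\|m_k-m_l\|^2\big\}.$$

We prove the lemma after completing the proof of the theorem.

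Condition on a permutation with this property. For a strong pair, put $D=D_t(P_k,P_l)\ge\delta\log n$, and let

$$w=\log P_k-\log P_l,\qquad W(x)=\langle w,x\rangle+\log(n_k/n_l).$$

Each $x_{ib}$ is a probability vector, so $\exp\langle x_{ib},v\rangle\le\sum_yx_{ib}(y)e^{v(y)}$ by Jensen's inequality. For $i\in G_k$ and $i'\in G_l$, independence of the blocks yields

$$n_k\,\mathbb Ee^{-(1-t)W(x_i)}\le e^{b_t-D},\qquad n_l\,\mathbb Ee^{tW(x_{i'})}\le e^{b_t-D}.$$

Define $\gamma>0$ by $1-2\gamma=1/(1+\epsilon/2)$, so that $b_t-D\le-2\gamma D$. By Markov's inequality, with probability at least $1-2e^{-\gamma D}$ we have $W>\gamma D$ throughout $G_k$ and $W<-\gamma D$ throughout $G_l$. Since $K_0^2n^{-\gamma\delta}\to0$, with probability tending to one all strong pairs satisfy

$$\langle w,x_i-x_{i'}\rangle\ge2\gamma D\qquad(i\in G_k,\ i'\in G_l). \tag{S.5}$$

Now fix a round $h$, and work on the event in (3.2). Let $\widehat P_k$ be a list member within distance $R$ of $P_k$, and put $\widehat w=\log\widehat P_k-\log\widehat P_l$. Lemma S.3(iii) gives

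$$\|P_k-P_l\|\le C\sqrt D,\qquad\|\widehat w-w\|\le2A^2R,\qquad\|\widehat w\|\le CA^2\sqrt D .$$

Given the folds, the codes outside $I_h$ are independent of the list. Apply Lemma S.1(i) to them with $y=\sqrt{2\log n}$, for all vectors $\widehat w-w$ and all coordinate directions of $\Pi$. The total failure probability is $O((K_0^2+N_0)/n)$. Outside this exceptional event, we draw two conclusions.

First, for $i\in G_k\setminus I_h$, each coordinate of $\Pi(x_i-\widehat P_k)$ has absolute value at most $\sqrt{2\log n}+R\le2\sqrt{\log n}$. All codes outside $I_h$ thus lie in cells.

Second, for a strong pair and $i\in G_k\setminus I_h$, $i'\in G_l\setminus I_h$,

$$|\langle\widehat w-w,x_i-x_{i'}\rangle|\le2A^2R\big(C\sqrt D+2\sqrt{2\log n}\big)=o(D).$$

The vector $\widehat w$ belongs to the space on which $\Pi$ projects. Together with (S.5), this gives

$$\|\Pi(x_i-x_{i'})\|\ge\frac{\gamma D}{\|\widehat w\|}\ge\frac{c\sqrt{\log n}}{A^2}.$$

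On the other hand, linked subjects satisfy $\|\Pi(x_i-x_{i'})\|\le q(\alpha)+2\sqrt N$. By (3.1) and (3.3), this bound is $O((\log n)^{1/3})$. Hence, with probability tending to one, no round links members of a strong pair. All pairs of classes from different blocks of $\mathcal G(1+\epsilon)$ are strong, which proves (a).

The estimator does not depend on the intercepts. As it starts by putting the subjects in random order, its error probabilities are the same for every allocation with given class sizes. Theorem 4.2 thus applies to it for each fixed allocation, and (b) follows from (a) and Theorem 4.1. In case (c), we have $\mathcal G(1+\epsilon)=\mathcal G_0$, so (a) and Theorem 4.1 suffice. ∎

For the proof of Lemma S.4, we need a result in fixed dimension. Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $f$. For integers $M\ge2$ and $\rho\ge1$, and for $m\in\mathbb R^M$, let $\mu_m$ be the law of the array

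$$\big(\kappa_\rho(m_j+\xi_j-m_{j'}-\xi_{j'})\big)_{j,j'\le M}.$$

For fixed $t$, put

$$\Psi_{M,\rho}(m,h)=-\log\sum_y\mu_m(y)^t\mu_{m+h}(y)^{1-t}.$$

By Hölder's inequality, a divergence of this form cannot increase when a function is applied to the observation. We refer to this as data processing.

**Lemma S.5.** *For $t,\eta\in(0,1)$, there are a power of two $M\ge1/\eta$, an integer $\rho$ and a number $\tau>0$ such that*

$$\Psi_{M,\rho}(m,h)\ge(1-\eta)\sum_j\psi_t(h_j)-\frac{\mathcal I}M\Big(\sum_jh_j\Big)^2$$

*whenever $\|m\|_\infty\le C_0$, $\|h\|_\infty\le2C_0$ and at most one $|h_j|$ exceeds $\tau$.*

**Proof of Lemma S.5.** *Step 1: small shifts.* Since $f>0$, the support of $\mu_m$ does not depend on $m$. Since $f'\in L^1$, each $\mu_m(y)$ is continuously differentiable in $m$. Let $\mathcal F_{\rho,m}$ be the $\sigma$-field generated by the array, and put $V_j=-f'(\xi_j)/f(\xi_j)$. The score of the family $\mu_m$ is $\mathbb E[V\mid\mathcal F_{\rho,m}]$. By (S.1), uniformly for $\|m\|_\infty\le C_0$,

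$$\Psi_{M,\rho}(m,h)=\tfrac12t(1-t)\,h^\top J_\rho(m)h+o(\|h\|^2)\qquad(h\to0),$$

where $h^\top J_\rho(m)h=\mathbb E\big[(\mathbb E[\langle h,V\rangle\mid\mathcal F_{\rho,m}])^2\big]$.

As $\rho\to\infty$, the fields $\mathcal F_{\rho,m}$ increase to $\mathcal F_M=\sigma(\xi_j-\xi_1:j\le M)$. By martingale convergence, the quadratic forms increase to the corresponding form $J$ for $\mathcal F_M$. They are continuous in $(m,h)$. By Dini's theorem, the convergence is uniform for $\|m\|_\infty\le C_0$ and $\|h\|=1$.

Adding a constant to all coordinates of $m$ does not change $\mu_m$, so $J\mathbf 1=0$. Exchangeability then gives $J=c_M(\mathrm{Id}-\mathbf 1\mathbf 1^\top/M)$, with

$$c_M\ge J_{11}=\mathbb E\big[(\mathbb E[V_1\mid\mathcal F_M])^2\big].$$

The proportion of $j\le M$ with $\xi_j-\xi_1\le0$ converges almost surely to $F_s(\xi_1)$, and $F_s$ is strictly increasing. Hence $\xi_1$ is measurable with respect to the completion of $\bigvee_M\mathcal F_M$, and $J_{11}\to\mathcal I$ by martingale convergence.

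Subtracting its mean from $h$ does not change $\Psi_{M,\rho}$. We conclude that for all large $M$ and all $\rho\ge\rho_0(M)$, there is $\tau_0>0$ with

$$\Psi_{M,\rho}(m,h)\ge\Big(1-\frac\eta4\Big)\frac{t(1-t)}2\,\mathcal I\,\Big\{\|h\|^2-\frac1M\Big(\sum_jh_j\Big)^2\Big\}\quad\text{for }\|h\|_\infty\le\tau_0 . \tag{S.6}$$

*Step 2: shifts of one coordinate.* Let $e_j$ be the $j$-th unit vector. We claim that for all large $M$ and all $\rho\ge\rho_1(M)$,

$$\Psi_{M,\rho}(m,ue_j)>(1-\eta)\psi_t(u)\qquad(\|m\|_\infty\le C_0,\ j\le M,\ 0<|u|\le2C_0). \tag{S.7}$$

Apply (S.6) to one pair $(M',\rho')$ with $M'\ge4/\eta$. By Lemma S.3(i), this pair satisfies (S.7) for $0<|u|\le\tau_1$, with some $\tau_1>0$. By data processing, so do all $M\ge M'$ and $\rho\ge\rho'$, with the same $\tau_1$.

It remains to treat $\tau_1\le|u|\le2C_0$. Without quantization, the divergence does not depend on $m$ or $j$, and it equals

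$$\Psi_M(u)=-\log\mathbb E\Big[\Big(\mathbb E\Big[\frac{f(\xi_1-u)}{f(\xi_1)}\,\Big|\,\mathcal F_M\Big]\Big)^{1-t}\Big].$$

Martingale convergence in $L^1$ shows that $\Psi_M(u)\uparrow\psi_t(u)$ as $M\to\infty$, and that $\Psi_{M,\rho}(m,ue_j)\uparrow\Psi_M(u)$ as $\rho\to\infty$. All these functions are continuous, so both limits are uniform on the compact sets in question by Dini's theorem. As $\psi_t$ is bounded away from zero there, (S.7) follows.

*Step 3.* Fix a power of two $M\ge1/\eta$ and an integer $\rho$ for which (S.6) and (S.7) hold. After decreasing $\tau_0$, (S.6) and Lemma S.3(i) give the assertion for $\|h\|_\infty\le\tau_0$.

The continuous function $\Psi_{M,\rho}(m,h)-(1-\eta)\sum_j\psi_t(h_j)$ is positive on the compact set where $\|m\|_\infty\le C_0$, $h=ue_j$ and $\tau_0\le|u|\le2C_0$. It stays positive if the other coordinates of $h$ are bounded by a sufficiently small $\tau\le\tau_0$. This covers the remaining $h$. ∎

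**Proof of Lemma S.4.** By Lemma S.3(ii), there is a finite set $\mathcal T$ such that each strong pair has a $t\in\mathcal T$ with

$$\Sigma:=\sum_j\psi_t(d_j)\ge(1+3\epsilon/4)\,b_t(k,l),\qquad d=m_l-m_k .$$

Fix such a pair and such a $t$. By Lemma S.3(i), $\|d\|^2\asymp\Sigma\ge\delta\log n$. We show that the assertion fails for this pair with probability $O((\log n)/p)$. A union bound and (C3) then complete the proof.

*Step 1: reduction to sub-blocks.* Fix a power of two $M$ and an integer $\rho$. For large $n$, each block consists of $B/M$ consecutive sub-blocks $J$ of length $M$. Let $m_J$ and $d_J$ be the restrictions of $m_k$ and $d$. We claim that, uniformly in the pair and the permutation,

$$D_t(P_k,P_l)\ge(1-o(1))\sum_J\Psi_{M,\rho}(m_J,d_J). \tag{S.8}$$

For large $n$, the symbol of block $b$ determines the arrays of its sub-blocks at resolution $\rho$ and noise level $s$. Let $\mu,\mu'$ be the joint laws of these arrays in classes $k,l$. They are product laws with a common support, on which all masses are at least $c^B$ for some $c\in(0,1)$.

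Under the same map, $P_{kb}$ and $P_{lb}$ have images $(1-A^{-1})\mu+A^{-1}\upsilon$ and $(1-A^{-1})\mu'+A^{-1}\upsilon$, where $\upsilon$ is the image of the uniform law. Let $a'$ be the affinity of these two images, and let $a\ge c^B$ be that of $\mu$ and $\mu'$. By (S.1), for $z\ge0$,

$$\varphi_t(u+z,v+z)\ge\big(1+z/\min(u,v)\big)^{-2}\varphi_t(u,v).$$

Apply this on the common support with $z=\upsilon(y)/(A-1)\le2/A$. As $\varphi_t$ is non-negative and homogeneous of degree one, we get $1-a'\ge(1-\vartheta)(1-a)$, where $\vartheta=5c^{-B}/A$. Therefore

$$-\log a'\ge-\log a-\vartheta(1-a)/a\ge(1-\vartheta c^{-B})(-\log a).$$

Here $\vartheta c^{-B}\to0$, because $A\ge2^{B^2}$. Data processing and summation over the blocks give (S.8).

*Step 2: the random permutation.* Since $\sum_jd_j=0$, the sum of $d_{j_1}d_{j_2}d_{j_3}d_{j_4}$ over distinct indices equals $3\|d\|^4-6\sum_jd_j^4$, which is at most $3\|d\|^4$. Take any fixed family of disjoint pairs of positions, and let $T$ be the sum of the products of the permuted entries of $d$ over these pairs. Expanding the square gives $\mathbb ET^2\le C\|d\|^4/p$.

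For fixed $M$, the cross terms in $\sum_J(\sum_{j\in J}d_j)^2$ consist of $M(M-1)$ sums of this type. The discarded features contribute only $O(B)=o(\|d\|^2)$ to $\|d\|^2$. By Chebyshev's inequality, with probability $1-O(1/p)$,

$$\sum_J\Big(\sum_{j\in J}d_j\Big)^2\le2\|d\|^2,\qquad\sum_{\{j,j'\}}(d_j-d_{j'})^2\ge\tfrac14\|d\|^2. \tag{S.9}$$

The first sum runs over the sub-blocks of length $M$ and the second over those of length two.

*Step 3: distant centres.* For $M=2$ and $\rho=1$, the array determines whether $m_1+\xi_1-m_2-\xi_2\le0$. The density of $\xi_1-\xi_2$ is continuous and positive. On bounded sets, a shift by $h$ therefore changes the probability of this event by at least $c|h_1-h_2|$. Hence $\Psi_{2,1}(m,h)\ge c(h_1-h_2)^2$.

By (S.8) and (S.9), $D_t(P_k,P_l)\ge c_1\|d\|^2$ for a constant $c_1>0$. This is the second bound of the lemma. It implies the first if $\|d\|^2\ge(2/c_1)\log n$.

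*Step 4: close centres.* Let $\|d\|^2<(2/c_1)\log n$, and take $M,\rho,\tau$ from Lemma S.5. At most $C\log n$ features have $|d_j|>\tau$. Call a retained feature *spoiled* if its sub-block contains another feature with this property.

Each feature is spoiled with probability $O((\log n)/p)$. By Markov's inequality, the spoiled features contribute at most $\eta\Sigma$ to $\Sigma$, except with probability $O((\log n)/p)$. Lemma S.5 applies to every sub-block that contains an unspoiled feature. For the other sub-blocks, use $\Psi_{M,\rho}\ge0$. With (S.9), we obtain

$$\sum_J\Psi_{M,\rho}(m_J,d_J)\ge(1-\eta)\big\{(1-\eta)\Sigma-O(B)\big\}-2\eta\,\mathcal I\|d\|^2\ge(1-C\eta-o(1))\Sigma .$$

The last constant $C$ does not depend on $\eta$. For sufficiently small $\eta$, (S.8) now gives $D_t(P_k,P_l)\ge(1+\epsilon/2)b_t(k,l)$. ∎

## Proof of Theorem 4.4

Fix a round and put $T_k=G_k\cap I_h$. With probability tending to one, $|T_k|\ge n_k/4$ for all $k$. We condition on folds with this property. Then $LA\le|T_k|$ for large $n$. By Lemma S.1(ii), with probability tending to one,

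$$\|E_{T_k}\|\le6\sqrt{|T_k|},\qquad\text{and hence}\qquad\|\bar x_{T_k}-P_k\|\le6,\qquad\text{for all }k. \tag{S.10}$$

**Part (a).** Centring the rows of a matrix does not increase its operator norm. By (S.10) and (C3), each $T_k$ is therefore a candidate. We first show that, with probability tending to one, every candidate $T$ has a class $k$ with

$$\mathrm{KL}(\bar x_T\|\bar x_{T_k})\le\log\frac{|T_k|}{|T|}+\zeta. \tag{S.11}$$

We use the method of types (Cover and Thomas, 2006, Section 11.1). A sample of size $u$ from a law $\mu$ on $A$ letters has at most $(u+1)^A$ possible empirical laws, and each such law $\widehat\mu$ occurs with probability at most $\exp\{-u\,\mathrm{KL}(\widehat\mu\|\mu)\}$.

Apply this to the $L$ independent blocks of a fixed set $U\subseteq T_k$. By convexity, mixing both laws with the uniform law can only decrease KL. There are at most $(e|T_k|/u)^u$ subsets of size $u$. A union bound over subsets, sizes and classes shows that, with probability at least $1-1/n$,

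$$\mathrm{KL}(\bar x_U\|P_k)\le\log\frac{e|T_k|}{|U|}+\frac{(LA+3)\log(n+1)}{|U|}$$

for all $k$ and all non-empty $U\subseteq T_k$.

Given a candidate $T$, choose $k$ such that $U=T\cap T_k$ has at least $|T|/K_0$ members. The last bound is then at most $\log(|T_k|/|T|)+O(K_0A)$. In particular, $\|\bar x_U-P_k\|=O(\sqrt{\log n})$. The operator norm condition on $T$ gives $\|\bar x_U-\bar x_T\|\le6\sqrt{K_0}$. By (S.2) and (S.10), replacing $(\bar x_U,P_k)$ by $(\bar x_T,\bar x_{T_k})$ changes KL by $O(A^2(\log n)^{5/8})=o(\zeta)$. This proves (S.11).

We now work on the events (S.10), (S.11) and that of Lemma S.4 with $\epsilon=\epsilon_0$. We prove two statements together, by downward induction on the size of the candidate:

1. Every peak $T$ has a class $k$ with $\log(|T_k|/|T|)\ge-\zeta$ and $\|\bar x_T-\bar x_{T_k}\|\le\sqrt{8\zeta}$.
2. Every $T_k$ is a peak.

For the first statement, take $k$ from (S.11). Since KL is non-negative, $\log(|T_k|/|T|)\ge-\zeta$. If this logarithm were at least $3\zeta$, then $T_k$ would be a peak by the induction hypothesis and would shadow $T$. It is therefore less than $3\zeta$. So $\mathrm{KL}(\bar x_T\|\bar x_{T_k})\le4\zeta$, and the distance bound follows from Lemma S.3(iii).

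For the second statement, suppose that a peak $T'$ shadows $T_k$. It is larger than $T_k$, so the first statement applies to it with some class $l$. Then $\log(|T_l|/|T_k|)\ge2\zeta$, and thus $\log(n_l/n_k)>\zeta$. By (C4), $S_{kl}>1+\epsilon_0$. Lemmas S.3(iii) and S.4 give

$$(1-t)\mathrm{KL}(P_k\|P_l)\ge D_t(P_k,P_l)\ge b_t(k,l)\ge(1-t)\log n_l .$$

On the other hand, the definition of shadowing gives

$$\mathrm{KL}(\bar x_{T_k}\|\bar x_{T'})\le\log(|T_l|/|T_k|)+2\zeta .$$

The two means are within $\sqrt{8\zeta}+6$ of $P_k$ and $P_l$, respectively. By (S.2),

$$\mathrm{KL}(P_k\|P_l)\le\log(n_l/n_k)+O\big(A^2(\log n)^{5/6}\big).$$

Together these bounds imply $\log n_k=o(\log n)$, which contradicts (C3). The induction is complete.

Since $2\sqrt{8\zeta}<R/2$ for large $n$, the first statement shows that the list has at most $K_0$ members. By the second statement and the maximality of the list, each $P_k$ is within $R/2+6\le R$ of a member. This is (3.2).

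**Part (b).** The list has at most $2N_0$ members by construction.

Suppose first that $n/n_{\min}\le\sqrt{\log n}$. Let $\mathbf X$ be the matrix of codes in $I_h$ and $\widehat{\mathbf X}$ its best rank-$N_0$ approximation. Since $\mathbb E\mathbf X$ has rank at most $K_0\le N_0$, the matrix $\widehat{\mathbf X}-\mathbb E\mathbf X$ has rank at most $2N_0$ and operator norm at most $2\|E_{I_h}\|$. By Lemma S.1(ii), with probability tending to one,

$$\|\widehat{\mathbf X}-\mathbb E\mathbf X\|_F^2\le8N_0\|E_{I_h}\|^2\le CN_0n .$$

This also bounds the optimal $k$-means cost of the rows of $\widehat{\mathbf X}$ with $N_0$ centres. If $Q(i)$ is the computed centre nearest to row $i$, the triangle inequality gives $\sum_{i\in I_h}\|Q(i)-\mathbb Ex_i\|^2\le CN_0n$. Each $P_k$ therefore has a centre at squared distance at most

$$CN_0n/n_{\min}\le C(\log n)^{3/4}=o(R^2).$$

Projection on the convex set $\mathcal P$ does not increase this distance, so (3.2) holds.

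Suppose next that all squared distances between centres are at least $\sqrt p\,\log n$. Then all pairs are strong for large $n$, and Lemmas S.3(iii) and S.4 give $\|P_k-P_l\|^2\ge cA^{-2}\sqrt p\,\log n$ with probability tending to one. This is of larger order than $\sqrt{p\log n}$.

For $i\ne a$, the product $\langle x_i,x_a\rangle$ is a sum of $L$ independent variables in $[0,1]$, with mean $\langle\mathbb Ex_i,\mathbb Ex_a\rangle$. By Hoeffding's inequality, with probability tending to one all these products are within $\sqrt{2p\log n}$ of their means.

The maximum in (3.4) is then at most $4\sqrt{2p\log n}$ for two members of one class. For $i\in T_k$ and $i'\in T_l$ with $k\ne l$, it is at least $\|P_k-P_l\|^2-4\sqrt{2p\log n}$, as we see by choosing $a\in T_k$ and $a'\in T_l$. The connected components are therefore exactly the sets $T_k$, and (3.2) follows from (S.10). ∎
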